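# Minimax-Optimal Source Selection in the Regularized Multi-output Gaussian Convolution Process

Claude

*Autonomous unpublished manuscript*

**Abstract.** The regularized multi-output Gaussian convolution process (MGCP) avoids negative transfer by penalizing the coefficients that link $q$ sources to one target. Its existing guarantee concerns some local maximizer, keeps $q$ fixed, and assumes that the unpenalized estimator is consistent at an unspecified rate. For Gaussian smoothing kernels we remove these restrictions. On separated designs with $n$ target points, every global maximizer of the $L_1$-, SCAD- or MCP-penalized likelihood selects exactly the informative sources, with high probability, once their coefficients exceed a constant times $\sqrt{(\log q)/n}$. No further condition on their number is needed. For designs that cover a cube of side $R$ at any density, the minimax selection threshold has order $\sqrt{(\log q)/V}$, where $V=\{R^2+\log n/\log(e+R^{-2}\log n)\}^{d/2}$. The same estimator attains it after a linear preprocessing step. On a fixed domain with finitely many sources, the optimal rate is therefore $(\log n/\log\log n)^{-d/4}$.

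**Index Terms.** Gaussian process, transfer learning, convolution process, source selection, minimax rate.

## 1 Introduction

A multi-output Gaussian process can improve the prediction of a scarcely observed target by using data from related sources. Unrelated sources can make the prediction worse, which is called negative transfer. Wang, Wang, Song, Kirby and Wu [1] address this with a convolution process in which source $i$ reaches the target through a kernel with amplitude $\alpha_i$. A source with $\alpha_i=0$ drops out of the predictive distribution, so a penalty on the amplitudes selects sources.

The main guarantee in [1] is given by its Theorems 2 and 3. They assume that the unpenalized maximum likelihood estimator converges at some rate $r_N^{-1}$. They conclude that some local maximizer of the penalized likelihood is consistent and, under further conditions, sparse. Three issues remain.

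The first is the assumption itself. If $\alpha_i=0$, the distribution of the data does not depend on the length-scale of the $i$th transfer kernel. No estimator of the full parameter can then be consistent, and this is exactly the case in which selection is needed.

The second is scope. The number of sources is fixed, and the good local maximizer is not identified. Moreover, for the $L_1$ penalty with tuning parameter $\gamma$, Theorem 2 of [1] gives the rate $r_N^{-1}+\gamma$. Its Theorem 3 needs both the rate $r_N^{-1}$ and $r_N\gamma\to\infty$. The two results thus do not combine for the penalty that is implemented.

The third is that the rate is unknown, so the theory does not say how strong a source must be to be found.

We resolve these issues for the Gaussian smoothing kernels implemented in [1]. Our contributions are as follows.

1. On separated designs we prove finite-sample consistency and exact sign recovery for every global maximizer. The number of sources may be exponential in $n$, and order $n/\log q$ of them may be informative.
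2. We extend the guarantee to fixed and slowly growing domains by fitting the same model to pseudo data.
3. We prove a lower bound for every design and every procedure. It matches our selection threshold up to constants.

Section 2 reviews earlier work and the model. Section 3 states the results, and Section 4 concludes. The proofs are in the appendices.

## 2 Preliminaries

### 2.1 Related works

The guarantee in [1], like those of Kontar, Raskutti and Zhou [3] and Li and Kontar [4], adapts the local argument of Fan and Li [2] under an assumed rate. Later methods use spike-and-slab priors [5] or penalize cross-dependence in highly multivariate fields [6], [7]. The theory in [7] concerns approximation and convergence of the algorithm to stationary points. Chu, Zhu and Wang [8] prove selection consistency for the mean of a spatial model.

Yoshida and Yoshida [9] treat penalized estimation with unidentified nuisance parameters. Their results are asymptotic in fixed dimension and use bridge or adaptive penalties. In linear regression, thresholds of order $\sqrt{(\log q)/n}$ and properties of global penalized solutions are classical [11], [12]. In an MGCP, both the regressors and the error covariance depend nonlinearly on unknown parameters.

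The closest fixed-domain result is due to Qaqish, Banerjee and Li [10]. For a single output with Gaussian covariance, they show that the variance has minimax rate $(\log n/\log\log n)^{-d/2}$, attained by maximum likelihood. They use a polynomial coverage condition and recover Taylor coefficients through analyticity. Our Section 3.3 rests on the same mechanism, in the form of least-squares extrapolation [14], [15]. Our leave-one-out argument adapts a device from nonconvex estimation [13].

### 2.2 Multi-output Gaussian convolution process

Let $Z_1,\dots,Z_q,Z_t$ be independent white noises on $\mathbb R^d$. The sources and the target are

$$f_i=g_{ii}*Z_i\quad(1\le i\le q),\qquad f_t=g_{tt}*Z_t+\sum_{i=1}^q g_{it}*Z_i,$$

where $g_{ij}(x)=\alpha_{ij}\pi^{-d/4}|\Lambda_{ij}|^{-1/4}\exp(-\frac12x^\top\Lambda_{ij}^{-1}x)$ and $\Lambda_{ij}$ is diagonal. The vector $y_i$ contains the values of $f_i$ on a design $X_i$ of $n_i$ points, with independent $N(0,\sigma_i^2)$ errors. Write

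$$n=n_t,\qquad \alpha_i=\alpha_{it},\qquad \alpha=(\alpha_1,\dots,\alpha_q),\qquad \eta_i=(\alpha_{ii},\Lambda_{ii},\sigma_i),\qquad \psi_i=(\eta_i,\Lambda_{it}).$$

In the following definitions, $v$ is the difference of two design points.

- $\Sigma_i(\eta_i)$, for $i\in\{1,\dots,q,t\}$, is $\sigma_i^2I$ plus the matrix with entries $\alpha_{ii}^2\exp(-\frac14v^\top\Lambda_{ii}^{-1}v)$ on $X_i$.
- $G(\Lambda)$ has entries $\exp(-\frac14v^\top\Lambda^{-1}v)$ on $X_t$.
- $\operatorname{cov}(y_t,y_i)=\alpha_iK_i(\psi_i)$, where $K_i$ has entries

$$2^{d/2}\alpha_{ii}\frac{|\Lambda_{ii}\Lambda_{it}|^{1/4}}{|\Lambda_{ii}+\Lambda_{it}|^{1/2}}\exp\Big(-\tfrac12v^\top(\Lambda_{ii}+\Lambda_{it})^{-1}v\Big).\tag{1}$$

Put $M_i=K_i\Sigma_i^{-1}$ and $W_i=G(\Lambda_{it})-K_i\Sigma_i^{-1}K_i^\top$. The matrix $W_i$ is a conditional covariance, so $W_i\succeq0$. Let $H(B,r)=-\frac12\log|B|-\frac12r^\top B^{-1}r$. Conditioning the target on the sources gives the log-likelihood, up to a constant:

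$$L(\theta)=\sum_{i=1}^qH(\Sigma_i,y_i)+H(B,r),\qquad B=\Sigma_t+\sum_{i=1}^q\alpha_i^2W_i,\qquad r=y_t-\sum_{i=1}^q\alpha_iM_iy_i.$$

## 3 Model development

### 3.1 Regularized MGCP estimator

Fix $\kappa\ge4$. Throughout, $c$ and $C$ are positive constants that depend only on $d$ and $\kappa$.

The parameter set $\Theta$ requires $\|\alpha\|_2\le\kappa$, and it requires every other scalar parameter to lie in $[1/\kappa,\kappa]$. The first constraint keeps the variance of the target bounded. The true parameter $\theta^*\in\Theta$ satisfies $\|\alpha^*\|_2\le\kappa/2$. Let

$$S=\{i:\alpha_i^*\ne0\},\qquad s=|S|,\qquad \Theta_S=\{\theta\in\Theta:\alpha_i=0\text{ for }i\notin S\}.$$

The estimator $\hat\theta$ is any maximizer over $\Theta$ of

$$L(\theta)-n\sum_{i=1}^qP_\gamma(|\alpha_i|).\tag{2}$$

This is the criterion of [1], with $n$ in place of the factor $r_N^2$ used in its proofs. We assume that $P_\gamma$ is nondecreasing and $\gamma$-Lipschitz, that $P_\gamma(0)=0$, that $P_\gamma(a)\ge\gamma a/2$ on $[0,\gamma]$, and that $P_\gamma$ is affine on $[\kappa\gamma,\infty)$. This covers $L_1$, and also SCAD and MCP with their usual shape parameters.

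Errors are measured by

$$\Delta_i(\theta,\tilde\theta)=|\alpha_i-\tilde\alpha_i|+|\tilde\alpha_i|\,\|\psi_i-\tilde\psi_i\|,$$

$$\Delta(\theta,\tilde\theta)^2=\sum_{i=1}^q\Delta_i(\theta,\tilde\theta)^2+\sum_{j\in S\cup\{t\}}\frac{n_j}{n}\|\eta_j-\tilde\eta_j\|^2.$$

Thus $\Delta(\hat\theta,\theta^*)$ dominates $\|\hat\alpha-\alpha^*\|_2$ and ignores the unidentified length-scales.

### 3.2 Statistical properties on regular designs

Call the designs *regular* if there are axis-parallel cubes $\mathcal X_i\supseteq\mathcal X_t$ such that, for every output $i$,

- $X_i\subset\mathcal X_i$, and the points of $X_i$ are at least $1/\kappa$ apart;
- every point of $\mathcal X_i$ is within distance $\kappa$ of $X_i$.

The designs need not share any point, and the sources may be much larger than the target.

**Theorem 1.** *There is a constant $C_0=C_0(d,\kappa)$ with the following property. Suppose that the designs are regular, $0<\delta<1$, and*

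$$C_0\sqrt{\frac{\log(eq/\delta)}{n}}\le\gamma\le\frac1{C_0\sqrt{s+1}}.\tag{3}$$

*With probability at least $1-\delta$, every global maximizer of (2) satisfies the following.*

*(a) $\Delta(\hat\theta,\theta^*)\le C\gamma\sqrt{s+1}$.*

*(b) If $|\alpha_j^*|\ge C_0\gamma$ for all $j\in S$, then $\operatorname{sign}\hat\alpha_i=\operatorname{sign}\alpha_i^*$ for all $i\le q$. All global maximizers then have the same $\alpha$, $\eta_t$ and $(\psi_j)_{j\in S}$.*

*(c) If, in addition, $P_\gamma$ is constant on $[\kappa\gamma,\infty)$, then $\hat\theta$ maximizes the unpenalized likelihood over $\Theta_S$, and*

$$\Delta(\hat\theta,\theta^*)^2\le C\,\frac{(s+1)\log(e(s+1)/\delta)}{n}.$$

The proof is in Appendices A–C.

The upper bound in (3) places no extra restriction on selection. If $s\ge1$ and $\min_{j\in S}|\alpha_j^*|\ge\kappa C_0\gamma$, it follows from $\|\alpha^*\|_2\le\kappa/2$.

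For fixed $q$ and $\theta^*$, Theorem 1 gives consistency and sparsity whenever $\gamma\to0$ and $\sqrt n\,\gamma\to\infty$, including for $L_1$. For SCAD and MCP the rate is $n^{-1/2}$.

### 3.3 Dense designs through pseudo data

Now let the target have $n\ge2$ points in $\mathcal X=[0,R]^d$, where $R\ge1$. Call the designs *covering* if, for every output $i$, each point of $\mathcal X$ is within distance

$$\tfrac\kappa2\min\{1,Rn^{-1/\kappa}\}$$

of $X_i\cap\mathcal X$. No separation is required. Cell-centered grids with $n\ge R^d$ points qualify when $\kappa\ge d$. Define

$$m=\frac{\log n}{\log(e+R^{-2}\log n)},\qquad V=(R^2+m)^{d/2}.\tag{4}$$

**Algorithm 1.** The constants $C_*$ and $c_*$ depend only on $d$ and $\kappa$.

1. If $m\le C_*R^2$, keep for each output the observations on a maximal 1-separated subset of $X_i\cap\mathcal X$.
2. Otherwise set $k=\lfloor m/(4\kappa)\rfloor$, $J=\lfloor n^{1/\kappa}/(2\kappa)\rfloor$ and $R'=\lfloor c_*\sqrt k\rfloor$. Split $\mathcal X$ into $J^d$ equal cubes. For each output:
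   - take one observation from the interior of each cube;
   - fit a polynomial of total degree at most $k$ by least squares;
   - evaluate it on $\{0,\dots,R'\}^d$ and add independent $N(0,1)$ noise.
3. Maximize (2) for these pseudo data, using the new target sample size $n'$ in place of $n$.

**Theorem 2.** *For covering designs and suitable $C_*,c_*$, we have $cV\le n'\le CV$. Theorem 1 holds for the output of Algorithm 1, with the pseudo sample sizes in place of the original ones. If step 2 is used, the true noise levels are read as $\sigma_i=1$, and the failure probability is at most $\delta+e^{-k/2}$, where $e^{-k/2}\le0.05$.*

The proof is in Appendix D.

### 3.4 Optimality

**Theorem 3.** *Let the target design be any $n\ge2$ points of $[0,R]^d$, let the source designs be arbitrary, and let $1\le s\le q/2$. The following hold even if all parameters other than $\alpha$ are known.*

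*(a) Suppose $0<\beta^2\le\min\{1/s,\ c(\log q)/V\}$. For every selector $\hat S$ there is a $\theta^*$ with $s$ nonzero coefficients, all equal to $\beta$, such that $\Pr(\hat S\ne S)\ge1/4$.*

*(b) For every estimator $\hat\alpha$ there is a $\theta^*$ with $s$ nonzero coefficients such that, with probability at least $1/8$,*

$$\|\hat\alpha-\alpha^*\|_2^2\ge c\min\{1,\ s\log(q/s)/V\}.$$

The proof is in Appendix E.

Take $\delta=0.05$ and the smallest admissible $\gamma$ in Theorem 2. Algorithm 1 then recovers $S$ with probability at least $0.9$ whenever $\min_{j\in S}|\alpha_j^*|\ge C\sqrt{(\log q)/V}$. Together with Theorem 3(a), this shows that on covering designs **the minimax selection threshold has order $\sqrt{(\log q)/V}$**, uniformly in $s$. The estimation rate is also optimal when $q\ge\max\{2,s^2\}$.

The two extreme regimes are:

| Domain | Order of the selection threshold |
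|---|---|
| $R^2\ge\log n$ | $\sqrt{\log q}\;R^{-d/2}$ |
| $R$ fixed | $\sqrt{\log q}\;(\log n/\log\log n)^{-d/4}$ |

More source data cannot improve these orders. The fixed-domain exponent is half of that for the variance of a single output in [10]. The hard case in our proof is a transferred component that is smoother than the target's own component.

## 4 Conclusion

We have given a finite-sample guarantee for all global maximizers of the regularized MGCP criterion, without assuming a consistent initial estimator. We have also determined the minimax selection threshold across fixed and growing domains.

The results assume Gaussian smoothing kernels and a compact parameter set, and the constants are not optimized. On dense designs they concern the pseudo-data estimator. We make no claim there about maximizing (2) on the raw data. That question remains open, as does the efficient computation of a global maximizer.

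## Appendix A: Bounds on the covariance matrices

In Appendices A–C, put

$$\ell=\log(eq/\delta),\qquad \rho=\gamma^{-1}\sqrt{\ell/n},\qquad \epsilon=\gamma\sqrt{s+1}.$$

Then $\rho,\epsilon\le1/C_0$, and

$$\sqrt{n\ell}=\rho\gamma n,\qquad \sqrt{n(s+1)\ell}=\rho\epsilon n.$$

We choose $C_0$ last, sufficiently large. In the proofs of (a) and (b), the other constants do not depend on it. Since $n\ge C_0^4$, the cubes are large, so $n_i\asymp\operatorname{vol}(\mathcal X_i)$ and $n_i\ge cn$. For matrices, $\|\cdot\|$ is the operator norm and $\langle\cdot,\cdot\rangle$ is the Frobenius inner product.

**Lemma 1.** *The matrices $\Sigma_i,\Sigma_i^{-1},M_i,W_i$ and their derivatives of order at most three have norm at most $C$. The eigenvalues of $\Sigma_i$ and $B$ lie in $[c,C]$. Moreover,*

$$\|\Sigma_i(\eta)-\Sigma_i(\eta')\|_F\ge c\sqrt{n_i}\,\|\eta-\eta'\|,\tag{5}$$

$$\|aM_i(\psi)-a'M_i(\psi')\|_F+\sqrt n\,|a'|\|\eta-\eta'\|\ge c\sqrt n\,\big(|a-a'|+|a'|\|\psi-\psi'\|\big).\tag{6}$$

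**Proof.** The kernel entries and their derivatives are bounded by $Ce^{-c|v|^2}$. By separation, the absolute row and column sums are bounded, and hence so are the operator norms. The first two claims now follow from $\Sigma_i\succeq\kappa^{-2}I$, $W_i\succeq0$ and $\|\alpha\|_2\le\kappa$.

For the lower bounds, consider $\phi(v)=b\exp(-\sum_l\mu_lv_l^2)$ and $\phi'(v)=b'\exp(-\sum_l\mu'_lv_l^2)$, with $\mu,\mu'$ in a fixed bounded set. Let $v^0,\dots,v^d$ be within $2\kappa$ of $2he_1,he_1,\dots,he_d$, where $h$ is a large constant. The matrix with rows $(1,(v^p_1/h)^2,\dots,(v_d^p/h)^2)$ is close to a fixed invertible matrix, so its inverse is bounded. We claim that

$$\omega:=\max_p|\phi(v^p)-\phi'(v^p)|\ge c\big(|b-b'|+|b'|\|\mu-\mu'\|\big).\tag{7}$$

Fix a small constant $c'$. If $\omega\ge c'|b'|$, then $|b|+|b'|\le C\omega$, which gives (7). Otherwise $|\log(\phi(v^p)/\phi'(v^p))|\le C\omega/|b'|$ for every $p$. Solving this linear system gives $|\log(b/b')|+\|\mu-\mu'\|\le C\omega/|b'|$, and (7) follows again.

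By regularity, every subcube of a suitable constant side contains pairs of distinct design points with such differences. Sum the square of (7) over disjoint subcubes.

For $\Sigma_i$, this controls $\alpha_{ii}^2$ and $\Lambda_{ii}$. The diagonal entries then control $\sigma_i^2$, which proves (5).

For $aK_i$, formula (1) has $\mu=\frac12(\Lambda_{ii}+\Lambda_{it})^{-1}$, and $b$ equals $a$ times a smooth function of $\psi$ with values in $[c,C]$. This proves (6) with $K_i$ in place of $M_i$. To pass to $M_i$, use

$$(aM_i(\psi)-a'M_i(\psi'))\Sigma_i(\eta)=aK_i(\psi)-a'K_i(\psi')-a'M_i(\psi')(\Sigma_i(\eta)-\Sigma_i(\eta')).\qquad\blacksquare$$

## Appendix B: Uniform concentration

Put $y_0=r(\theta^*)$ and $M_0=I$. The vectors $y_0,\dots,y_q$ are independent and centered Gaussian, with covariances $cI\preceq\Sigma_i^*\preceq CI$. *For the uninformative sources, the proof of Theorem 1 uses no other property of their distribution.*

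Below, "hull" means closed absolutely convex hull, and derivatives of order zero are included. Define:

- $\mathcal A_i$, the hull of the derivatives of $M_i$ of order at most two, over all parameter values;
- $\mathcal W$, the hull of all such derivatives of $\Sigma_t,W_1,\dots,W_q$;
- $\mathcal Q$, the hull of $I$ and all products of at most five matrices from $\mathcal W\cup\{B(\theta)^{-1}:\theta\in\Theta\}$.

**Lemma 2.** *With probability at least $1-\delta/4$, the following bounds hold. For all $k\le n/\ell$, all $a,b\in\mathbb R^{q+1}$ with at most $k$ nonzero entries each, all $A_i,A_i'\in\mathcal A_i$ and all $Q\in\mathcal Q$,*

$$\Big|\Big\langle\sum_ia_iA_iy_i,\ Q\sum_ib_iA_i'y_i\Big\rangle-\sum_ia_ib_i\operatorname{tr}(A_i^\top QA_i'\Sigma_i^*)\Big|\le C\sqrt{nk\ell}\,\|a\|_2\|b\|_2.\tag{8}$$

*For all $j\in S$ and every derivative $D$ of $\Sigma_j^{-1}$ of order at most two, at any parameter value,*

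$$|\langle D,y_jy_j^\top-\Sigma_j^*\rangle|\le C\sqrt{n_j\ell}.\tag{9}$$

**Proof.** Let $\xi$ be standard Gaussian. Let $A(\phi)$ be indexed by a subset of the unit ball of a norm on $\mathbb R^p$. Suppose that it has rank at most $n$, and that its norm and Lipschitz constant are at most $K$. Then, with probability at least $1-e^{-x}$,

$$\sup_\phi|\xi^\top A(\phi)\xi-\operatorname{tr}A(\phi)|\le CK\big(\sqrt{n(p+x)}+p+x\big).\tag{10}$$

Indeed, for one matrix the Hanson–Wright inequality [16] gives the bound $C(\|A\|_F\sqrt x+\|A\|x)$ with probability at least $1-2e^{-x}$. Take $2^{-h}$-nets of size at most $(C2^h)^p$. Links between successive nets have rank at most $2n$ and norm at most $CK2^{-h}$. Apply the inequality to all links at level $x+Cp(h+1)$ and sum over $h$. This proves (10). A union bound then gives (9).

For (8) we must also handle $B^{-1}$, which depends on all the sources. The matrix $B$ is a convex combination of $\Sigma_t$ and the matrices $\Sigma_t+\kappa^2W_i$. For a large constant $b_0$, the matrix $I-B/b_0$ is therefore a convex combination of

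$$I-\Sigma_t/b_0\quad\text{and}\quad I-(\Sigma_t+\kappa^2W_i)/b_0,\qquad 1\le i\le q.$$

These have norm at most some constant $\lambda<1$. Call these matrices, divided by $\lambda$, *elementary*. Also call the generators of $\mathcal W$ elementary, after dividing them by a common constant so that their norms are at most one. There are at most $Cq$ elementary families, each $C$-Lipschitz in at most $C$ parameters.

Expand $B^{-1}=b_0^{-1}\sum_h(I-B/b_0)^h$. Every generator of $\mathcal Q$ then has the form

$$\sum_{h\ge0}C(h+1)^4\lambda^hQ_h,\tag{11}$$

where $Q_h$ lies in the hull of products of at most $h+5$ elementary matrices.

Fix $k$, $h$, the supports of $a$ and $b$, the generating families of the $A_i$ and $A_i'$, and the families in such a product. There are at most $(Cq)^{2k+h+5}$ choices. Let $\|a\|_2,\|b\|_2\le1$.

The block row $[a_iA_i\Sigma_i^{*1/2}]_i$ has $n$ rows and norm at most $C$. The quadratic form thus has rank at most $n$ and at most $C(k+h)$ parameters. It is $C(h+1)$-Lipschitz for the maximum of $\|a\|_2$, $\|b\|_2$ and the sup norm of the other parameters.

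Apply (10) with $x=C'(k+h)\ell$. The resulting bound is at most $C(h+1)^2\sqrt{nk\ell}$. For large $C'$, the failure probabilities sum to at most $\delta/8$ over all choices, including $k$ and $h$. Multilinearity extends the bound to the hulls, and summing in (11) proves (8). $\blacksquare$

We work on this event from now on. For arbitrary $a$, put $\|a\|_*=\|a\|_2+\gamma\|a\|_1$. Split $a$ into blocks of $k=\lfloor\gamma^{-2}\rfloor$ entries in decreasing order of magnitude. The Euclidean norms of the blocks sum to at most $\|a\|_2+\|a\|_1/\sqrt k$. Hence, for all $a$ and $b$,

$$\text{left side of (8)}\le C\rho n\|a\|_*\|b\|_*,\qquad \Big\|\sum_ia_iA_iy_i\Big\|\le C\sqrt n\,\|a\|_*.\tag{12}$$

If $a$ is supported on $S\cup\{0\}$, then $\|a\|_*\le2\|a\|_2$.

## Appendix C: Proof of Theorem 1

Put $L_j=H(\Sigma_j,y_j)$ and

$$L_S=\sum_{j\in S}L_j+H(B,r),\qquad F=L_S-n\sum_{i=1}^qP_\gamma(|\alpha_i|),\qquad \Pi(\theta)=\sum_{i\notin S}P_\gamma(|\alpha_i|).$$

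On $\Theta_S$, the function $F$ does not depend on $\psi_i$ for $i\notin S$. Giving these parameters their values in $\hat\theta$ shows that

$$F(\hat\theta)\ge\max_{\Theta_S}F\ge F(\theta^*).\tag{13}$$

The penalty satisfies $\gamma a\le2P_\gamma(a)+a^2$ for $a\ge0$. Therefore

$$\gamma\|\alpha_{S^c}\|_1\le2\Pi+\|\alpha_{S^c}\|_2^2.\tag{14}$$

We also use the identity

$$H(B,r)-H(\tilde B,r)=-\mathrm{KL}\big(N(0,\tilde B)\,\|\,N(0,B)\big)-\tfrac12\langle B^{-1}-\tilde B^{-1},rr^\top-\tilde B\rangle.\tag{15}$$

For eigenvalues in $[c,C]$, this divergence is at least $c\|B-\tilde B\|_F^2$.

By (5), (9) and (15),

$$L_j(\eta_j)-L_j(\eta_j^*)\le-cn_j\|\eta_j-\eta_j^*\|^2+C\sqrt{n_j\ell}\,\|\eta_j-\eta_j^*\|\le C\ell.$$

Also $H(B,r)-H(B(\theta^*),y_0)\le Cn$ and $\gamma\|\alpha^*\|_1\le\kappa\epsilon$. Since $s\ell\le n$, inequality (13) gives $\Pi(\hat\theta)\le C_1$ for a constant $C_1$.

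### C.1 A global expansion

Fix a base point $\tilde\theta\in\Theta_S$ and a point $\theta\in\Theta$. A tilde denotes evaluation at $\tilde\theta$. A dot denotes the derivative at $\tilde\theta$ in the direction $\theta-\tilde\theta$. Write $\Delta=\Delta(\theta,\tilde\theta)$, and likewise $\Delta_i$. Put

$$D_i=\alpha_iM_i-\tilde\alpha_i\tilde M_i\in C\Delta_i\mathcal A_i,\qquad z=\tilde r-r=\sum_{i=1}^qD_iy_i,$$

$$\mathcal L=-\tfrac12\sum_{j\in S}\big\langle(\Sigma_j^{-1})^{\boldsymbol\cdot},y_jy_j^\top-\tilde\Sigma_j\big\rangle-\tfrac12\big\langle(B^{-1})^{\boldsymbol\cdot},\tilde r\tilde r^\top-\tilde B\big\rangle.$$

The directional derivative of $L_S$ is $\mathcal L+\sum_i\langle\dot D_iy_i,\tilde B^{-1}\tilde r\rangle$.

At any point $\bar\theta$ of the segment from $\tilde\theta$ to $\theta$, we have $|\bar\alpha_i|\|\psi_i-\tilde\psi_i\|\le C\Delta_i$. The first two derivatives of $\alpha_i^2W_i$ along the segment thus lie in $C|\bar\alpha_i|\Delta_i\mathcal W$ and $C\Delta_i^2\mathcal W$. By Cauchy–Schwarz and Taylor's formula,

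$$(B^{-1})^{\boldsymbol\cdot},\ \ B^{-1}-\tilde B^{-1}\in C\Delta\,\mathcal Q,\qquad B^{-1}-\tilde B^{-1}-(B^{-1})^{\boldsymbol\cdot}\in C\Delta^2\mathcal Q.\tag{16}$$

Let $\tilde\Delta=\Delta(\tilde\theta,\theta^*)\le1$. Then $\|\tilde r-y_0\|\le C\sqrt n\,\tilde\Delta$ and $\|\tilde B-B(\theta^*)\|\le C\tilde\Delta$. Hence (8) gives

$$|\langle Q,\tilde r\tilde r^\top-\tilde B\rangle|\le C(\sqrt{n\ell}+n\tilde\Delta)\qquad(Q\in\mathcal Q).\tag{17}$$

**Lemma 3.** *There is a constant $c_1>0$ such that, if $\rho+\tilde\Delta\le c_1$ and $\Pi(\theta)\le C_1$, then*

$$L_S(\theta)-L_S(\tilde\theta)\le\mathcal L+\langle z,\tilde B^{-1}\tilde r\rangle-c_1n\Delta^2+\tfrac14n\Pi(\theta).$$

**Proof.** Write

$$H(B,r)=H(B,\tilde r)+\langle z,B^{-1}\tilde r\rangle-\tfrac12\langle z,B^{-1}z\rangle.$$

Apply (15) to $H(B,\tilde r)$ and to each $L_j$. By (9), (16) and (17), the inner products arising from (15) sum to $\mathcal L$, up to an error of at most $C(\rho+\tilde\Delta)n\Delta^2$.

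By (14), the vector $(\Delta_i)_i$ has $\|\cdot\|_*$-norm at most $C(\Delta+\Pi)$. The square of this is at most $C(\Delta^2+\Pi)$. Split $\tilde r=y_0+(\tilde r-y_0)$ and use (12) and (16) to get

$$|\langle z,(B^{-1}-\tilde B^{-1})\tilde r\rangle|\le C(\rho+\tilde\Delta)n(\Delta^2+\Pi).$$

Also by (12),

$$\langle z,B^{-1}z\rangle\ge c\sum_i\|D_i\|_F^2-C\rho n(\Delta^2+\Pi).$$

The negative terms collected so far are a constant multiple of

$$\sum_{j\in S}\|\Sigma_j-\tilde\Sigma_j\|_F^2+\sum_{i=1}^q\|D_i\|_F^2+\|B-\tilde B\|_F^2.$$

This is at least $cn\Delta^2$. Indeed, by (5) and (6) the first two sums control every part of $n\Delta^2$ except the one involving $\eta_t$. That part is controlled by (5) and

$$\|\Sigma_t-\tilde\Sigma_t\|_F\le\|B-\tilde B\|_F+C\Big(n\sum_i\Delta_i^2\Big)^{1/2}.$$

The errors are absorbed when $c_1$ is small. $\blacksquare$

### C.2 Proof of (a)

Take $\tilde\theta=\theta^*$ and $\theta=\hat\theta$. By (9), (17) and Cauchy–Schwarz, $|\mathcal L|\le C\rho\epsilon n\Delta$. By (8) with $k=1$ and by (14),

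$$|\langle z,\tilde B^{-1}y_0\rangle|\le C\rho\gamma n\sum_i\Delta_i\le C\rho n(\epsilon\Delta+\Pi+\Delta^2).$$

The penalty on $S$ changes by at most $n\epsilon\Delta$. Lemma 3 and (13) give

$$0\le Cn\epsilon\Delta-\tfrac12c_1n\Delta^2-\tfrac12n\Pi.$$

Hence $\Delta\le C\epsilon$. $\blacksquare$

### C.3 Proof of (b)

The plan is to show that $F$ falls off quadratically from its maximizer on $\Theta_S$. We average out the informative sources and restore them one at a time, strongest first.

**Step 1: averaged objectives.** Relabel the sources so that $S=\{1,\dots,s\}$ and $|\alpha_1^*|\ge\dots\ge|\alpha_s^*|$. Let $T_k=\{1,\dots,k\}$. On $\Theta_S$,

$$r=y_0-\sum_{j\in S}u_j(\theta),\qquad u_j(\theta)=\big(\alpha_jM_j(\psi_j)-\alpha_j^*M_j(\psi_j^*)\big)y_j.$$

For $T\subseteq S$, let $E_T$ integrate out $(y_j)_{j\in S\setminus T}$, holding $y_0$ and $(y_j)_{j\in T}$ fixed. Put $F_T=E_TF$ on $\Theta_S$. Choose a maximizer $\theta^T$ of $F_T$ that is a measurable function of $y_0$ and $(y_j)_{j\in T}$. Such a choice exists by continuity and compactness.

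Lemma 3, inequality (17) and the proof of (a) apply to $F_T$ on $\Theta_S$, with every quadratic expression in the data replaced by its $E_T$-average. To see this, note that averaging the centered form in (8) just sets $a_j=b_j=0$ for $j\in S\setminus T$. Averaging the form in (9) leaves it unchanged or makes it zero. Cauchy–Schwarz also remains valid. Consequently

$$\Delta(\theta^T,\theta^*)\le C\epsilon\qquad\text{for every }T\subseteq S.\tag{18}$$

For any source $j$, define from the actual data

$$r_j^T(\theta)=y_0-\sum_{i\in T\setminus\{j\}}u_i(\theta),\qquad w_j^T(\theta)=\frac1n\sup_{A\in\mathcal A_j}\big|\langle Ay_j,B(\theta)^{-1}r_j^T(\theta)\rangle\big|.$$

The vector $r_j^T$ does not contain $y_j$, so the trace term in (8) vanishes for these forms. Also $\sum_i\Delta_i(\theta,\theta^*)^2\le C$ on $\Theta$. Thus (8) with $k=s+1$, together with (16), gives for $\theta,\tilde\theta\in\Theta_S$ and $A\in\mathcal A_j$

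$$\big|\langle Ay_j,B^{-1}r_j^T(\theta)-\tilde B^{-1}r_j^T(\tilde\theta)\rangle\big|\le C\rho\epsilon n\,\Delta(\theta,\tilde\theta).\tag{19}$$

In particular, $|w_j^T(\theta)-w_j^T(\tilde\theta)|\le C\rho\epsilon\,\Delta(\theta,\tilde\theta)$.

At $\theta^{T\setminus\{j\}}$, the vector $v=B^{-1}r_j^T$ is independent of $y_j$. Given $v$, the process $\langle Ay_j,v\rangle$ is Gaussian. The set $\mathcal A_j$ is generated by boundedly many Lipschitz families of bounded dimension. Dudley's bound and Gaussian concentration [16] therefore show that the supremum is at most $C\sqrt\ell\,\|v\|$, except with probability $\delta/(4q^2)$. By (12), $\|v\|\le C\sqrt n$. After discarding an event of probability at most $\delta/2$, we have

$$w_j^{T_k}\big(\theta^{T_k\setminus\{j\}}\big)\le C\rho\gamma\qquad(0\le k\le s,\ 1\le j\le q).\tag{20}$$

Call $T$ *stable* if $w_j^T(\theta^T)\le\sqrt\rho\,|\alpha_j^*|$ for all $j\in T$.

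**Step 2: stability controls each coordinate.** Let $T$ be stable and $j\in S$. Obtain $\theta'$ from $\theta^T$ by resetting $(\alpha_j,\psi_j)$ to its true value. By (18), $\Delta(\theta',\theta^*)\le C\epsilon$. Since $\|\alpha^*\|_2\le\kappa/2$, we have $\theta'\in\Theta_S$.

Apply the averaged Lemma 3 with base point $\theta'$ and $\theta=\theta^T$. Here $(B^{-1})^{\boldsymbol\cdot}\in C|\alpha_j^*|\Delta\,\mathcal Q$, so (9) and (17) give

$$|E_T\mathcal L|\le Cn\Delta(\gamma+\epsilon|\alpha_j^*|).$$

The average of $\langle z,\tilde B^{-1}\tilde r\rangle$ is zero if $j\notin T$. If $j\in T$, then by (19) it is at most

$$Cn\Delta\,w_j^T(\theta')\le Cn\Delta(\sqrt\rho\,|\alpha_j^*|+\rho\epsilon\Delta).$$

The penalty changes by at most $n\gamma\Delta$. Since $F_T(\theta^T)\ge F_T(\theta')$ and $\gamma\le|\alpha_j^*|/C_0$, we obtain

$$\Delta_j(\theta^T,\theta^*)\le C\tau|\alpha_j^*|\quad(j\in S),\qquad\text{where }\tau=C_0^{-1/2}.\tag{21}$$

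**Step 3: stability gives quadratic decrease.** Let $T$ be stable, and take $\tilde\theta=\theta^T$ as the base point. By (21), $|\tilde\alpha_j|\ge|\alpha_j^*|/2$. Separating the term $u_j$ from $\tilde r$ gives, for $j\in S$ and $A\in\mathcal A_j$,

$$|E_T\langle Ay_j,\tilde B^{-1}\tilde r\rangle|\le n\,w_j^T(\theta^T)\mathbf 1_{j\in T}+Cn\Delta_j(\theta^T,\theta^*)\le C\tau n|\tilde\alpha_j|.$$

For $\theta\in\Theta_S$, Taylor's formula gives

$$D_j-\dot D_j\in C\Delta_j\|\psi_j-\tilde\psi_j\|\,\mathcal A_j\subseteq C\frac{\Delta_j^2}{|\tilde\alpha_j|}\mathcal A_j.$$

Replacing each $D_j$ by $\dot D_j$ in the bound of Lemma 3 therefore costs at most $C\tau n\Delta^2$.

Next linearize $P_\gamma(|\alpha_j|)$ at $\tilde\alpha_j$. There is no error if $|\alpha_j-\tilde\alpha_j|\le|\tilde\alpha_j|/2$, because the penalty is affine there. Otherwise the error is at most $2\gamma|\alpha_j-\tilde\alpha_j|\le4\gamma\Delta_j^2/|\tilde\alpha_j|$. The total cost is again at most $C\tau n\Delta^2$.

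The linear terms now form the directional derivative of $F_T$ at its maximizer over the convex set $\Theta_S$. This derivative is nonpositive. Hence

$$F_T(\theta)-F_T(\theta^T)\le-\tfrac12c_1n\,\Delta(\theta,\theta^T)^2\qquad(\theta\in\Theta_S).\tag{22}$$

**Step 4: every $T_k$ is stable.** The empty set $T_0$ is stable. Suppose that $T=T_k$ is stable and $k<s$. For $j\in S$, we have

$$F_{T\cup\{j\}}-F_{T\setminus\{j\}}=(L_j-EL_j)-\tfrac12\big(\langle u_j,B^{-1}u_j\rangle-E\langle u_j,B^{-1}u_j\rangle\big)+\langle u_j,B^{-1}r_j^T\rangle,$$

where $E$ integrates over $y_j$ at a fixed parameter. Consider the change in this function from $\theta^T$ to $\theta\in\Theta_S$, and write $\Delta=\Delta(\theta,\theta^T)$.

By (8), (9) and (16), the first two terms change by at most $C\sqrt{n\ell}\,\Delta$. By (19), the last term changes by at most

$$Cn\Delta\,w_j^T(\theta)+C\rho\epsilon n\Delta\cdot\Delta_j(\theta^T,\theta^*).$$

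We have $w_j^T(\theta^T)\le|\alpha_j^*|$, by stability if $j\in T$ and by (20) otherwise. Using (19) and (21), the total change is at most $Cn\Delta(|\alpha_j^*|+\rho\epsilon\Delta)$.

Let $T'$ be obtained from $T$ by adding or deleting $j$. Since $F_{T'}(\theta^{T'})\ge F_{T'}(\theta^T)$, comparison with (22) gives

$$\Delta(\theta^{T'},\theta^T)\le C|\alpha_j^*|.\tag{23}$$

First delete $j\in T$. Equations (19), (20) and (23) improve the stability bound to

$$w_j^T(\theta^T)\le C\rho\gamma+C\rho\epsilon|\alpha_j^*|\le C\rho|\alpha_j^*|.\tag{24}$$

By (20), this also holds for $j=k+1$.

Now let $T'=T_{k+1}$ and $j\in T'$. The difference $r_j^{T'}-r_j^T$ is either zero or $-u_{k+1}$. By (8) and (21),

$$|w_j^{T'}(\theta^T)-w_j^T(\theta^T)|\le C\rho|\alpha_{k+1}^*|.$$

By (19) and (23), moving from $\theta^T$ to $\theta^{T'}$ changes $w_j^{T'}$ by at most $C\rho|\alpha_{k+1}^*|$. The ordering gives $|\alpha_{k+1}^*|\le|\alpha_j^*|$. Together with (24), this yields

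$$w_j^{T'}(\theta^{T'})\le C\rho|\alpha_j^*|\le\sqrt\rho\,|\alpha_j^*|.$$

The constants do not depend on $k$, because each step uses only stability and (20). Thus $S=T_s$ is stable.

**Step 5: uninformative sources are excluded.** Repeat Step 3 with $T=S$ and $\theta=\hat\theta$. Lemma 3 applies because $\Pi(\hat\theta)\le C_1$.

The quantity $\mathcal L$ is unchanged when $\hat\alpha_{S^c}$ is set to zero, since $\alpha_i^2W_i$ has zero derivative at $\alpha_i=0$. So $\mathcal L$ and the linear terms for $j\in S$ still form a nonpositive directional derivative within $\Theta_S$.

By (20) with $k=s$, each source $i\notin S$ contributes at most $C\rho\gamma n|\hat\alpha_i|$ to $\langle z,\tilde B^{-1}\tilde r\rangle$. With $\Delta=\Delta(\hat\theta,\theta^S)$, inequalities (13) and (14) give

$$0\le F(\hat\theta)-F(\theta^S)\le-\tfrac12c_1n\Delta^2-\tfrac34n\Pi+C\rho n(2\Pi+\Delta^2).$$

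Hence $\Delta=0$. This proves the stated uniqueness and $\hat\alpha_{S^c}=0$. The signs on $S$ are correct by (21). $\blacksquare$

### C.4 Proof of (c)

By (21), $|\hat\alpha_j|\ge\kappa\gamma$ for all $j\in S$. The penalty at $\hat\theta$ is therefore as large as it can be on $\Theta_S$. It follows that $\hat\theta$ maximizes $L$ over $\Theta_S$.

Now repeat Section C.2 in the model that contains only the sources in $S$, with no penalty. Use $\ell'=\log(e\max\{s,1\}/\delta)$ and $\gamma'=C_0\sqrt{\ell'/n}\le\gamma$. This is allowed because the lower bound on the penalty was used only outside $S$. It gives the stated error bound, at the cost of a second application of Lemma 2.

The total failure probability is at most $\delta/4+\delta/2+\delta/4=\delta$. $\blacksquare$

## Appendix D: Proof of Theorem 2

Suppose first that $m\le C_*R^2$. The retained designs have separation at least 1 and covering radius at most $1+\kappa/2\le\kappa$. They are regular, and $n'\asymp R^d\asymp V$. Theorem 1 applies.

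Now suppose that $m>C_*R^2$. We choose $c_*$ below and then take $C_*$ large. In particular, $k$ and $n$ are large, $R'\ge R$, and $J\ge16dk^2$. The covering condition puts a point of each design in the interior of each of the $N=J^d$ cells. Also

$$n'=(R'+1)^d\asymp m^{d/2}\asymp V.$$

Fix an output $f$, and let $x_1,\dots,x_N$ be its chosen points.

**The weights.** We use two classical inequalities for a univariate polynomial $p$ of degree at most $k$ with $|p|\le1$ on $[-1,1]$. Markov's inequality gives $|p'|\le k^2$ on that interval. Chebyshev's inequality gives $|p(u)|\le(2|u|)^k$ for $|u|\ge1$.

Let $p$ have total degree at most $k$, and let $\|p\|_{\mathcal X}$ be its sup norm on $\mathcal X$. By Markov's inequality, $|p|\ge\|p\|_{\mathcal X}/2$ on a subcube of side $R/(4dk^2)$. This subcube contains at least $N(8dk^2)^{-d}$ whole cells. Therefore

$$\|p\|_{\mathcal X}\le2(8dk^2)^{d/2}N^{-1/2}\Big(\sum_ap(x_a)^2\Big)^{1/2}.$$

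For $x\in[0,R']^d$, apply Chebyshev's inequality on the line through $x$ and the center of $\mathcal X$. It gives $|p(x)|\le(4R'/R)^k\|p\|_{\mathcal X}$.

The least-squares value at $x$ is $\sum_aw_ay(x_a)$. Here $w$ is the minimum-norm vector such that $\sum_aw_ap(x_a)=p(x)$ for all such $p$. The last two bounds show that, for a constant $C_2$,

$$\|w\|_2\le(C_2R'/R)^kN^{-1/2},\qquad \|w\|_1\le(C_2R'/R)^k.\tag{25}$$

**The approximation error.** The spectral measure $\mu$ of $f$ has bounded mass and is a mixture of centered Gaussians with bounded covariance. Hence, for every $v\in\mathbb R^d$,

$$\frac1{k!}\big\||\omega^\top v|^k\big\|_{L^2(\mu)}\le(C|v|/\sqrt k)^k.$$

The weights reproduce the Taylor polynomial of degree $k-1$ of $v\mapsto e^{\mathrm i\omega^\top v}$. Its remainder is at most $|\omega^\top v|^k/k!$. The spectral representation and (25) give

$$\Big\|\sum_aw_af(x_a)-f(x)\Big\|_{L^2}\le\|w\|_1\Big(\frac{CR}{\sqrt k}\Big)^k+\Big(\frac{CR'}{\sqrt k}\Big)^k\le\Big(\frac{C_3R'}{\sqrt k}\Big)^k,$$

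where we may take $C_3\ge C_2$. With $c_*=1/(eC_3)$, this is at most $e^{-k}$.

**The measurement error.** Since $k\le m/(4\kappa)$ and $m\le\log n$, definition (4) gives

$$(C_2R'/R)^k\le(k/R^2)^{k/2}\le n^{1/(8\kappa)}.$$

By (25), the weighted measurement error has standard deviation at most

$$Cn^{-3/(8\kappa)}\le n^{-1/(4\kappa)}\le e^{-k}.$$

Every fitted lattice value is thus within $2e^{-k}$ of $f(x)$ in $L^2$.

**The reduction.** Adding unit noise to the exact lattice values would give an MGCP sample on a regular design. Condition on the processes and the original data, and use

$$\mathrm{TV}\big(N(a,I),N(b,I)\big)\le\tfrac12\|a-b\|.$$

For the outputs in $S\cup\{t\}$, the total variation distance between the pseudo data and this ideal sample is at most

$$\sqrt{(s+1)n'}\,e^{-k}\le n'e^{-k}\le e^{-k/2}.$$

Here $s+1\le n'$ follows from (3).

The pseudo data of the other sources are centered Gaussian, mutually independent, and independent of those outputs. Their covariances lie between $I$ and $CI$, by Lemma 1 and the bound $4n'e^{-2k}\le1$ on their total mean squared error. As noted in Appendix B, the proof of Theorem 1 requires nothing more of them. The theorem follows. $\blacksquare$

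## Appendix E: Proof of Theorem 3

**Lemma 4.** *For any $n\ge2$ target points in $[0,R]^d$,*

$$\operatorname{tr}\big[G(2I)\,(G(I)+I)^{-1}\big]\le CV.$$

**Proof.** For a multi-index $\nu$, put $\phi_\nu(x)=e^{-|x|^2/4}x^\nu/\sqrt{2^{|\nu|}\nu!}$. These functions give the standard expansion [17]

$$e^{-|x-x'|^2/4}=\sum_\nu\phi_\nu(x)\phi_\nu(x').$$

Let $\mathsf H_j$ be the Hermite polynomials, defined by $e^{2\omega u-u^2}=\sum_j\mathsf H_j(\omega)u^j/j!$. Put $h_j=\mathsf H_j/\sqrt{2^jj!}$ and $h_\nu(\omega)=\prod_lh_{\nu_l}(\omega_l)$. Substituting $u=\mathrm ix_l/2$ in each coordinate gives

$$e^{\mathrm i\omega^\top x}=\sum_\nu\mathrm i^{|\nu|}h_\nu(\omega)\phi_\nu(x).\tag{26}$$

Let $\omega\sim N(0,I/4)$ and $v=(e^{\mathrm i\omega^\top x})_{x\in X_t}$. Then $Evv^*=G(2I)$.

Mehler's formula states that, for $0\le u<1$,

$$\sum_ju^jh_j(\omega_1)^2=(1-u^2)^{-1/2}\exp\frac{2u\omega_1^2}{1+u}.$$

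The expectation of the right side is $(1-u)^{-1/2}$. Comparing coefficients gives

$$Eh_j(\omega_1)^2=\binom{2j}j4^{-j}\le(j+1)^{-1/2}.\tag{27}$$

Let $k=\lceil e^3d^2(R^2+m)\rceil$. Split (26) as $v=\Phi b+\zeta$, where the columns of $\Phi$ are the vectors $(\phi_\nu(x))_{x\in X_t}$ with $|\nu|<k$. Then $\Phi\Phi^\top\preceq G(I)$. By (27),

$$E\|b\|^2\le(2\sqrt k)^d\le CV.$$

It remains to bound $\zeta$. There are at most $d^j$ multi-indices of order $j$, and $\sum_{|\nu|=j}1/\nu!=d^j/j!$. By Cauchy–Schwarz, $\sum_{|\nu|=j}|\phi_\nu(x)|\le(dR)^j/\sqrt{j!}$. Put $\lambda=ed^2R^2/k\le e^{-2}$. Each entry of $\zeta$ then has $L^2$-norm at most

$$\sum_{j\ge k}\lambda^{j/2}\le2\lambda^{k/2}.$$

Write $a=R^{-2}\log n$. Since $\log(e+a)\le\sqrt{e+a}$,

$$\lambda^{-1}\ge e^2\Big(1+\frac a{\log(e+a)}\Big)\ge\sqrt{e+a}.$$

As $k\ge2m$, we get $\lambda^k\le(e+a)^{-m}=1/n$. Hence $E\|\zeta\|^2\le4$. Finally,

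$$E\,v^*(G(I)+I)^{-1}v\le2E\|b\|^2+2E\|\zeta\|^2\le CV.\qquad\blacksquare$$

**Proof of Theorem 3.** Take $\Lambda_{tt}=I$, and take $\Lambda_{ii}=\Lambda_{it}=2I$ for every source. Set $\alpha_{tt}$, all $\alpha_{ii}$ and all noise levels equal to 1. Then

$$f_t=\sum_i\alpha_if_i+g_{tt}*Z_t.$$

Reveal the values of all source functions on all designs. This can only increase the Kullback–Leibler divergence. The joint law of these values and the source data does not depend on $\alpha$. Given them, $y_t$ is Gaussian with mean $\sum_i\alpha_if_i(X_t)$ and covariance $G(I)+I$. By Lemma 4,

$$\mathrm{KL}(\Pr\nolimits_\alpha\|\Pr\nolimits_{\alpha'})\le CV\|\alpha-\alpha'\|_2^2.\tag{28}$$

Consider $M\ge2$ hypotheses that differ only in the position of one coefficient $\beta$. If $\beta^2\le c(\log M)/V$ with $c$ small, then (28) bounds all pairwise divergences by $0.1\log M$. Every test then has average error at least $1/4$. For $M\ge3$, Fano's inequality [18] gives the lower bound $1-(0.1\log M+\log2)/\log M\ge1/4$. For $M=2$, the claim follows from Pinsker's inequality.

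For (a), fix $s-1$ coefficients at $\beta$ and let the last one range over the remaining $M=q-s+1\ge\sqrt q$ positions. These parameters are admissible because $s\beta^2\le1$.

For (b), form $s$ disjoint groups of $M=\lfloor q/s\rfloor\ge\sqrt{q/s}$ sources. In each group, independently and uniformly, place one coefficient $\beta$ with

$$\beta^2=\min\{1/s,\ c(\log M)/V\}.$$

Decode each group by the candidate nearest to $\hat\alpha$. Given the other groups, the decoding is wrong with probability at least $1/4$. The expected number of wrong groups is thus at least $s/4$, so at least $s/8$ groups are wrong with probability at least $1/8$.

Each wrong group contributes at least $\beta^2/2$ to $\|\hat\alpha-\alpha^*\|_2^2$. The squared error is therefore at least $s\beta^2/16$ with probability at least $1/8$ under this prior. The same then holds for some parameter in its support. $\blacksquare$
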